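\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\M}{\mathcal M}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\HP}{\mathbb H P^2}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\emph{Proof.}}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\LARGE Minimal equivalent samples of cubic orientations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the embedding approach to ambiguous rotations, a sample of orientations of cubic crystals is summarized by the mean of a tensor with nine independent components. We ask how many orientations are needed to reproduce this mean. It is shown that the mean of any sample or distribution is also the mean of a weighted sample of at most four orientations. Three are too few if the mean is near zero. Consequently, every texture of cubic crystals has the same Voigt and Reuss elastic averages as some texture with at most four orientations. It is shown also that a sample with non-zero mean tensor has either at most four sample means or infinitely many. An example gives explicit four-point samples for some standard models.
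\end{abstract}

\section{Introduction}

Orientations of cubic crystals are points of $SO(3)/O$, where $O$ is the octahedral group. Arnold et al.\ (2018) analyse such data by means of an embedding $\mathbf t$ of $SO(3)/O$ into a 9-dimensional space of tensors. Their sample mean, measure of dispersion and simple test of uniformity depend on a sample of given size only through the average $\bar{\mathbf t}$. So does the likelihood in the exponential family generated by $\mathbf t$ (Boogaart, 2002). In materials science $\bar{\mathbf t}$ is the fourth-order texture coefficient, which governs the elementary bounds on the elasticity of a polycrystal (B\"ohlke \& Bertram, 2003; Lobos \& B\"ohlke, 2014). It is therefore natural to ask for the smallest weighted sample that has a given value of $\bar{\mathbf t}$.

Carath\'eodory's theorem shows that ten orientations suffice, and Fenchel's (1929) version for connected sets gives nine. We know of no earlier improvement of this bound that is valid for all $\bar{\mathbf t}$. The case $\bar{\mathbf t}=0$ was settled by Bertram et al.\ (2000), who showed that an isotropic aggregate can be made from four cubic crystals and from no fewer; see also Man \& Noble (2000). For general textures, small representative sets of orientations are sought by numerical optimization (Kuhn et al., 2022; Hielscher \& W\"unsche, 2026). The corresponding problem for second-order tensors was studied by Longinetti et al.\ (2010). For unambiguous rotations it is solved by the spectral theorem, since the convex hull of $SO(3)$ is affinely equivalent to the set of non-negative definite $4\times4$ matrices of trace one (Sanyal et al., 2011).

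The aim here is to show that four cubic orientations always suffice. On the way we determine how many sample means a sample can have. Only the group $O$ is considered. The proof is topological, and it does not supply an algorithm for finding the four orientations.

\section{Cubic frames and their means}

\subsection{The embedding}

A point $[U]$ of $SO(3)/O$ is a frame $\{\pm u_1,\pm u_2,\pm u_3\}$ of three orthogonal axes, spanned by the columns of $U$. Let $E_l$ be the space of traceless symmetric tensors of order $l$ on $\mathbb R^3$, and put $E=E_4$. The embedding of Arnold et al.\ (2018, Table 2) is
\[
\mathbf t([U])=T-\tfrac35\,\mathrm{symm}(\otimes^2I_3)\in E,\qquad T=\sum_{j=1}^3\otimes^4u_j .
\]
We identify each frame with its image and denote the set of these images by $X$. Thus $X$ is a connected oriented 3-manifold, and it is the orbit under $SO(3)$ of $x_0=\mathbf t([I_3])$, whose stabilizer is $O$. For frames $x$ and $y$ with axes $\pm u_i$ and $\pm v_j$,
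\begin{equation}
\langle x,y\rangle=\sum_{i,j}(u_i^\T v_j)^4-\tfrac95,\qquad \|x\|^2=\tfrac65 . \label{inner}
\end{equation}
The group of diagonal matrices in $SO(3)$ is denoted by $D_2$, and the preimage of $O$ in $SU(2)=S^3$ by $O^*$.

\subsection{Equivalent samples}

A weighted sample consists of frames $x_i$ with weights $w_i\ge0$ that sum to 1. Call two weighted samples or distributions \emph{equivalent} if they give the same mean of $\mathbf t$. The possible means form the convex hull $\M$ of $X$. Since $E$ is irreducible, $0$ is an interior point of $\M$. Let $\M_k$ be the set of means of weighted samples of size at most $k$. It is compact and invariant under rotations.

\begin{proposition}\label{main}
\begin{enumerate}
\item[(i)] $\M=\M_4$. That is, every distribution on $SO(3)/O$ is equivalent to a weighted sample of at most four frames.
\item[(ii)] If $\|b\|^2<2/135$ then $b\notin\M_3$.
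\end{enumerate}
\end{proposition}

Part (ii) is proved in \S3.3 and part (i) in \S6. By (ii), a large random sample from the uniform distribution needs exactly four frames with probability tending to 1, although three weighted frames have 11 parameters and $\M$ has dimension 9.

The stiffness and compliance tensors of a cubic crystal are affine functions of $\mathbf t([U])$. Hence every texture has the same Voigt and Reuss averages as some texture with at most four orientations, and this holds for all values of the single-crystal constants at once. Also, among harmonic degrees $1,\dots,5$ only degree 4 contains a non-zero $O$-invariant, and this is unique up to scale. Hence every distribution on $SO(3)/O$ has a positive quadrature rule with at most four nodes that is exact up to degree 5.

The proof of (i) has two stages. In \S4 we show that the boundary of $\M$ lies in $\M_4$. Every point of $\M$ lies between a frame and a boundary point, so this gives $\M=\M_5$; cf.\ Lemma 3.2 of Longinetti et al.\ (2010). The fifth frame is removed in \S\S5--6.

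\section{Transforming frames to matrices}

Three matrix descriptions of a frame will be used. We shall also need the following known fact (Sturm \& Zhang, 2003).

\begin{lemma}\label{conic}
Let $M$ and $S$ be real symmetric $3\times3$ matrices with $M\ge0$ and $\tr(SM)=0$. Then $M=\sum_{i=1}^3y_iy_i^\T$ with $y_i^\T Sy_i=0$ for each $i$.
\end{lemma}

\begin{proof}
The traceless matrix $M^{1/2}SM^{1/2}$ has zero diagonal in some orthonormal basis $(v_i)$. Take $y_i=M^{1/2}v_i$.
\end{proof}

\subsection{Real projections}

An element $b$ of $E$ acts on $E_2$ by double contraction, as a traceless symmetric operator. Put $P(b)=\frac25I+b$. For a frame $x$,
\[
P(x)Q=\sum_j(u_j^\T Qu_j)\,u_ju_j^\T ,
\]
so $P(x)$ is the orthogonal projection onto the plane of matrices that are diagonal in the frame. For $Q\ne0$ in $E_2$, let
\[
X_Q=\{x\in X:P(x)Q=0\}
\]
be the set of frames in which $Q$ has zero diagonal. Part (i) of the next lemma is a form of the quadratic equations for $X$ given by Chemin et al.\ (2018) and Palmer et al.\ (2020).

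\begin{lemma}\label{real}
(i) $P(b)^2=P(b)$ if and only if $b\in X$. (ii) The convex hull of $X_Q$ lies in $\M_3$.
\end{lemma}

\begin{proof}
(i) If $P(b)$ is a projection then it has rank 2. The symmetric tensor $T=b+\frac35\mathrm{symm}(\otimes^2I_3)$ fixes $I_3$, so $T=\sum_{k=1}^3B_k\otimes B_k$ for orthonormal symmetric matrices $B_k$. The symmetry of $T$ gives $\sum_kB_k^2=I_3$ and $\sum_{k,l}\tr(B_kB_lB_kB_l)=\|T\|^2=3$. Hence $\sum_{k,l}\|B_kB_l-B_lB_k\|^2=2(3-3)=0$. Thus the $B_k$ span the diagonal matrices of some frame, and $b$ is that frame.

(ii) The orthogonal complement $Q^\perp$ in $E_2$ has dimension 4. The commutator $B\wedge B'\mapsto BB'-B'B$ maps $\Lambda^2Q^\perp$ onto $\mathfrak{so}(3)$, because $Q^\perp$ contains the matrices with zero diagonal in an eigenbasis of $Q$. So its kernel has dimension 3. An element $y$ of the kernel is decomposable if and only if it satisfies the single quadratic equation $y\wedge y=0$. Commuting symmetric matrices can be diagonalized simultaneously, so the decomposable unit elements of the kernel represent precisely the ranges of $P(x)$ for $x\in X_Q$. Regarding $y$ as a skew operator, we then have $P(x)=-y^2$, which is linear in $y\otimes y$. By Lemma \ref{conic}, any mixture of such matrices $P(x)$ is a non-negative combination of three of them. Taking traces shows that the coefficients sum to 1.
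\end{proof}

\subsection{Quaternionic projections}

The 6-dimensional irreducible representation of $SU(2)$ is quaternionic, and we regard it as $\mathbb H^3$. The space $\mathcal H$ of quaternionic Hermitian $3\times3$ matrices decomposes as $E_0\oplus E_2\oplus E_4$. Let $\pi$ be the projection onto $E_2$. The projections $\psi\psi^*$ of rank one form the manifold $\HP$, of dimension 8.

The elements of $E_2$ and $E_4$ that are symmetric about a given axis have three common eigenlines in $\mathbb H^3$. Their eigenvalues on these lines are proportional to
\begin{equation}
(5,-1,-4)\quad\text{and}\quad(1,-3,2), \label{eig}
\end{equation}
respectively. Under $O^*$, the space $\mathbb H^3$ splits into an invariant quaternionic line and its complement. These are the doublet and quartet of crystal field theory; see Lea et al.\ (1962) for this and for (\ref{eig}). The projection $\Psi_0$ onto the line is $O$-invariant, so $\pi(\Psi_0)=0$. Thus we can scale the equivariant injection $\iota:E\to\mathcal H$ so that
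\[
\Psi(b)=\tfrac13I+\iota(b)
\]
satisfies $\Psi(x_0)=\Psi_0$.

\begin{lemma}\label{quat}
$\Psi(X)=\HP\cap\ker\pi$, and this intersection is transversal.
\end{lemma}

\begin{proof}
Each of $E_0,E_2,E_4$ occurs once in the symmetric square of $E$. So the components of $\iota(b)^2$, and those of the operator $b^2$ on $E_2$, are multiples of the same three quadratic maps $q_0,q_2,q_4$. The multiple of $q_2$ in $\iota(b)^2$ is non-zero, since by (\ref{eig}) the vector $(1,9,4)$ is not orthogonal to $(5,-1,-4)$. The equation $\Psi(b)^2=\Psi(b)$ reads $\iota(b)^2=\frac13\iota(b)+\frac29I$, and it holds at $x_0$. It is therefore equivalent to
\[
q_0(b)=q_0(x_0),\qquad q_2(b)=0,\qquad q_4(b)=\lambda b,
\]
where $q_4(x_0)=\lambda x_0$. Since $P(x_0)^2=P(x_0)$, these equations imply $P(b)^2=P(b)$. So $b\in X$.

Transversality fails at $\Psi_0$ only if some non-zero $H$ in $E_2$ commutes with $\Psi_0$. Such $H$, together with 0, form an $O$-invariant subspace. The only irreducible subspaces of $E_2$ under $O$ consist of the diagonal and of the off-diagonal matrices, and each contains an axially symmetric element. So we can take $H$ axially symmetric. The range of $\Psi_0$ is then an eigenline of $H$, with eigenvalue $\re\tr(H\Psi_0)=0$. This contradicts (\ref{eig}).
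\end{proof}

\subsection{Unitary matrices and twins}

Put $\omega=e^{2\pi i/3}$ and $Z=\sum_j\omega^ju_ju_j^\T$. Then $Z$ is symmetric, unitary and traceless, and $\det Z=1$. The frame determines $Z$ up to conjugation and multiplication by powers of $\omega$, and
\begin{equation}
T=\tfrac13I_3\otimes I_3+\tfrac23\re(Z\otimes\bar Z). \label{TZ}
\end{equation}
From now on $\{a,b,c\}=\{1,2,3\}$ when these letters are subscripts. Put
\[
z_a=Z_{aa},\quad \zeta_a=Z_{bc},\quad m_a=|z_a|\le1,\quad p=z_1z_2z_3,\quad\theta_a=T_{aabc}.
\]
The group $D_2$ fixes the $z_a$ and changes the signs of two of the $\zeta_a$. By (\ref{TZ}) and the symmetry of $T$,
\begin{equation}
T_{aaaa}=\tfrac13+\tfrac23m_a^2,\qquad\theta_a=\tfrac23\re(\zeta_b\bar\zeta_c). \label{theta}
\end{equation}
In particular, $m_a^2$ is an affine function of the frame. The matrix of cofactors of $Z$ is $\bar Z$, and the rows of $Z$ are unit vectors. Hence
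\begin{equation}
\zeta_a^2=z_bz_c-\bar z_a,\qquad 2|\zeta_a|^2=1+m_a^2-m_b^2-m_c^2. \label{zeta}
\end{equation}
These give $8(|p|+\re p)=4(m_1m_2+m_3)^2-(1+m_3^2-m_1^2-m_2^2)^2$, which factorizes as
\begin{equation}
8(|p|+\re p)=(m_1+m_2+m_3-1)\prod_{a=1}^3(1+m_b+m_c-m_a). \label{key}
\end{equation}
Since $z_1+z_2+z_3=0$, each factor in the product is at least 1. Therefore
\begin{equation}
m_1+m_2+m_3\ge1,\quad\text{with equality if and only if $p$ is real and $p\le0$}. \label{ineq}
\end{equation}

Let $y_0$ be the frame obtained from $x_0$ by a half-turn about $(1,1,1)^\T$. Its matrix has entries $\frac23-\delta_{ij}$, so that $m_a=\frac13$ and $\theta_a=-\frac4{27}$ for all $a$. The four frames in $D_2y_0$ are the \emph{twins} of $x_0$, one for each body diagonal. They are affinely independent, as their values of $(\theta_1,\theta_2,\theta_3)$ show.

\begin{lemma}\label{twins}
$\langle x,x_0\rangle\ge-26/45$ for all $x$ in $X$, with equality exactly at the four twins.
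\end{lemma}

\begin{proof}
By (\ref{inner}), (\ref{theta}) and (\ref{ineq}), $\langle x,x_0\rangle=\frac23\sum m_a^2-\frac45\ge\frac29-\frac45$. Equality requires $m_a=\frac13$ for all $a$ and $p<0$. In that case $Z$ can be chosen with $z_a=-\omega^a/3$. Then (\ref{zeta}) determines the $\zeta_a$ up to sign, and $\det Z=1$ determines their product. So there is only one such $D_2$-orbit.
\end{proof}

The mean of the twins is $O$-invariant, and so it is
\[
b_0=-\tfrac{13}{27}x_0 .
\]
For a weighted sample of size 3 we have $\sum w_i^2\ge\frac13$. So Lemma \ref{twins} gives
\[
\Big\|\sum w_ix_i\Big\|^2\ge\tfrac65\sum w_i^2-\tfrac{26}{45}\Big(1-\sum w_i^2\Big)\ge\tfrac2{135},
\]
which proves Proposition \ref{main}(ii).

\section{Sample means}

\subsection{The number of sample means}

For $A\ne0$ in $E$, let $F(A)$ be the set of frames that maximize $\langle A,x\rangle$. The sample means of a sample with $\bar{\mathbf t}\ne0$ are the elements of $F(\bar{\mathbf t})$.

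\begin{proposition}\label{means}
Let $A\ne0$. If $F(A)$ is finite then it has at most four elements. If $F(A)$ is infinite then it is contained in $X_Q$ for some $Q\neq0$.
\end{proposition}

The bound is attained: by Lemma \ref{twins}, the sample consisting of the four twins has those twins as its sample means. The two assertions are proved in \S4.2 and \S4.3.

\subsection{The finite case}

The following lemma uses the residue method of Petrovsky (1938) and Khovanskii (1979).

\begin{lemma}\label{degree}
Let $\ell=(\ell_0,\dots,\ell_8)$ be real linear forms on $\mathcal H$ with no common zero on $\HP$. Then the map $\ell/\|\ell\|:\HP\to S^8$ has degree at most $4$ in absolute value.
\end{lemma}

\begin{proof}
Regard $\mathbb H^3$ as $\mathbb C^6$ with an antilinear map $\Theta$ such that $\Theta^2=-1$. The correspondence $\psi\psi^*\mapsto\psi\wedge\Theta\psi$ identifies $\mathcal H\otimes\mathbb C$ with $\Lambda^2\mathbb C^6$, and conjugation with $\Theta\wedge\Theta$. It identifies $\HP$ with the real points of the Grassmannian $G$ of planes in $\mathbb C^6$. This variety is smooth, of dimension 8 and degree 14, and its canonical bundle is $\mathcal O(-6)$. So there is an 8-form $\Omega$, defined over $\mathbb R$, with a pole of order 6 where the trace vanishes and with no other zeros or poles. We use $\Omega$ to orient $\HP$, and we normalize points of $G$ to have trace 1.

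A small perturbation of $\ell$ does not change the degree. So we can assume that $\ell_1=\dots=\ell_8=0$ meets $G$ transversally in 14 points $\xi_k$, at none of which $\ell_0$ or the trace vanishes. Put
\[
c_k=\ell_0(\xi_k)\,\frac{\Omega}{d\ell_1\wedge\dots\wedge d\ell_8}(\xi_k)\ne0 .
\]
For any linear form $\ell'$, the form $\ell_0\ell'\,\Omega/(\ell_1\cdots\ell_8)$ has poles only along the eight divisors $\ell_i=0$. The sum of its residues is therefore zero (Griffiths \& Harris, 1978, Ch.\ 5, \S1). Hence
\begin{equation}
\sum_{k=1}^{14}c_k\xi_k=0 . \label{res}
\end{equation}

Let $n_+$ and $n_-$ be the numbers of real $\xi_k$ with $c_k>0$ and with $c_k<0$. Let $n_0$ be the number of conjugate pairs, so that $n_++n_-+2n_0=14$. Counting the preimages of the two points $(\pm1,0,\dots,0)$ shows that the degree is $\pm(n_+-n_-)/2$.

A conjugate pair contributes to (\ref{res}) a term of the form
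\[
u\wedge\Theta v+v\wedge\Theta u=\tfrac12(u+v)\wedge\Theta(u+v)-\tfrac12(u-v)\wedge\Theta(u-v).
\]
So (\ref{res}) equates a sum of $n_++n_0$ matrices of the form $\psi\psi^*$ with a sum of $n_-+n_0$ such matrices. Suppose that $n_-+n_0\le2$. Then the second sum annihilates a non-zero vector of $\mathbb H^3$, and so does every term of the first. Thus $n_+\ge10$ of the $\xi_k$ lie in one quaternionic projective line. The complexification of this line is a quadric in $G$. But a finite linear section of a quadric has at most two points. Hence $n_-+n_0\ge3$, and $n_+-n_-=14-2(n_-+n_0)\le8$. By symmetry, $n_--n_+\le8$.
\end{proof}

Suppose that $F(A)$ is finite, and let $c$ be the maximum of $f(x)=\langle A,x\rangle$ on $X$. Since $f$ has finitely many critical values, there is an $\epsilon>0$ such that none lies in $[c-\epsilon,c)$. Let $\ell_1,\dots,\ell_5$ be the components of $\pi$. Choose $\ell_0$ so that its value at $\Psi(b)$ is $c-\epsilon-\langle A,b\rangle$. Choose $\ell_6,\ell_7,\ell_8$ so that their values are $\langle A,Lb\rangle$, with $L$ running through a basis of $\mathfrak{so}(3)$. On $X$ these three forms are the components of $df$ in a global frame of vector fields.

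By Lemma \ref{quat}, the nine forms have no common zero on $\HP$, and the preimage of $(-1,0,\dots,0)$ is $\Psi(F(A))$. Each point of $F(A)$ is an isolated critical point and a local maximum of $f$, so the gradient of $f$ has index $-1$ there. Since $X$ is connected and is cut out transversally, the local degrees at these points are all equal to $1$ or all equal to $-1$. Lemma \ref{degree} gives $|F(A)|\le4$.

\subsection{The infinite case}

We identify $E_l\otimes\mathbb C$ with the binary forms of degree $2l$, whose roots are points of the sphere $S^2$. The roots of a real element occur in antipodal pairs. A direction $n$ determines monomial bases $e_{-4},\dots,e_4$ of $E\otimes\mathbb C$ and $v_{-2},\dots,v_2$ of $E_2\otimes\mathbb C$, indexed by weight under rotation about $n$. The bilinear extension of $\langle\cdot,\cdot\rangle$ pairs opposite weights. The $E$-component $Q\circ Q'$ of $Q\otimes Q'$ corresponds to the product of binary quartics, and
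\begin{equation}
\langle Q\circ Q',x\rangle=\langle Q,P(x)Q'\rangle-\tfrac25\langle Q,Q'\rangle . \label{prod}
\end{equation}
Since products of monomials are non-zero, $e_kv_j$ is a non-zero multiple of $v_{j+k}$ whenever $|j+k|\le2$. The roots of $x_0$ form an $O$-invariant set of total multiplicity 8. So they are the vertices of a cube, and they are simple.

Suppose that $F=F(A)$ is infinite. Let $\Gamma$ be its Zariski closure in the projective space with coordinates $(\tau,b)\in\mathbb C\oplus(E\otimes\mathbb C)$, in which $E$ lies at $\tau=1$. On $\Gamma$ we have
\begin{equation}
b^2-\tfrac15\tau b-\tfrac6{25}\tau^2I=0,\qquad\langle A,Lb\rangle=0\quad(L\in\mathfrak{so}(3)). \label{Gamma}
\end{equation}
Since $\Gamma$ has positive dimension, it meets the hyperplane $\tau=0$.

A point of this intersection is a limit of $g(1,x_0)$ as $g\to\infty$ in $SL(2,\mathbb C)$. Write $g=k\,d\,k'$ with $d$ diagonal and $k,k'$ in $SU(2)$, and pass to a subsequence along which $k$ and $k'$ converge. As the roots of $x_0$ are simple, the coefficients of $e_4$ and $e_3$ in $k'x_0$ cannot both tend to zero. So the limit is $\alpha e_4+\beta e_3$ in the basis of some direction $n$. We call $\pm n$ a \emph{limiting axis}.

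The images of this limit under $\mathfrak{so}(3)\otimes\mathbb C$ span $e_4$ and $e_3$, and also $e_2$ if $\beta\ne0$. Write $A=\sum A_ke_k$. Then (\ref{Gamma}) and the reality of $A$ give $A_{\pm4}=A_{\pm3}=0$, and also $A_{\pm2}=0$ if $\beta\ne0$. In particular, $n$ and $-n$ are multiple roots of $A$. There are three cases.

\medskip\noindent
\emph{Case 1: there are two limiting axes, or $A$ is a multiple of $e_0$.}
Then $A=\pm Q\circ Q$ for a real $Q$, and by (\ref{prod}) the set $F$ maximizes $\pm\|P(x)Q\|^2$. For the minus sign, $F=X_Q$. For the plus sign, $F$ is the set of eigenframes of $Q$. As this set is infinite, its members share an axis $\pm n$. So $F\subset X_{Q'}$ with $Q'=nv^\T+vn^\T$, for any unit vector $v\perp n$.

\medskip\noindent
\emph{Case 2: $A_{\pm2}=0$ and $A_{\pm1}\ne0$.}
We show that this cannot occur. Put $\nu_j=n^\T u_j$ and $r_k=\sum_j\nu_j^k$. Up to an additive constant,
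\[
\langle A,x\rangle=\kappa r_4+v^\T h,\qquad h=\sum_j\nu_j^3u_j-r_4n,
\]
for some real $\kappa$ and some non-zero $v\perp n$. Here $h\perp n$ and $\|h\|^2=r_6-r_4^2$. Rotating the frame about $n$ shows that, at a point of $F$, the vector $h$ is parallel to $v$ and $\nu$ maximizes $\kappa r_4+\|v\|\,\|h\|$ on the unit sphere.

The gradient of $r_4$ on this sphere has length $4\|h\|$, and the critical points of $r_4$ are non-degenerate. Near a critical point $\|h\|$ therefore grows linearly, whereas $r_4$ changes quadratically. Hence $h\ne0$ on $F$.

Next, $\nu$ maximizes $r_6$, or equivalently $\nu_1^2\nu_2^2\nu_3^2$, for its given value $r_4<1$. This maximum is positive, and Lagrange multipliers show that two of the $\nu_j^2$ are equal. After relabelling and changing signs, $\nu_1=\nu_2$. Then $u_1-u_2$ is orthogonal to $n$ and to $h$, and so it is parallel to $n\times v$.

The frames that have a face diagonal along $n\times v$ form one orbit under rotation about this direction. On that orbit $\langle A,x\rangle$ is a trigonometric polynomial. The orbit contains a frame with $u_3=n$, which has $h=0$ and so is not in $F$. Hence $F$ is finite, a contradiction.

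\medskip\noindent
\emph{Case 3: there is only one limiting axis, and $A_{\pm2}\ne0$.}
Now $\Gamma$ meets $\tau=0$ only at $e_4$ and $e_{-4}$. We claim that the scheme defined by (\ref{Gamma}) and $\tau=0$ is a reduced point at each of them. A tangent vector $\dot b=\sum c_ke_k$ at $e_4$ satisfies $e_4\dot b+\dot be_4=0$. Applying this operator to $v_{-2}$ gives
\[
2c_0e_0v_2+\sum_{k<0}c_ke_kv_2=0,
\]
so $c_k=0$ for $k\le0$. The images of $A$ under the raising, weight and lowering operators have lowest weights $-1$, $-2$ and $-3$. Their orthogonality to $\dot b$ gives $c_1=0$, $c_2=0$ and $c_3=0$ in turn. This proves the claim at $e_4$, and the claim at $e_{-4}$ follows by conjugation.

The positive-dimensional part of $\Gamma$ is therefore a curve of degree at most 2. It has infinitely many real points, and these lie on a sphere. So it is a smooth conic through $e_4$ and $e_{-4}$. Since $F$ is a real algebraic set, $F$ contains the real points of this conic. They form a circle in a plane parallel to the real span of $e_{\pm4}$.

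Non-zero elements of this span act as multiples of reflections on the plane $W=\{Q\in E_2:Qn=0\}$, and as zero on $W^\perp$. Let $x$ and $x'$ be distinct points of the circle. Then $\{P(x)-P(x')\}^2$ is a non-zero multiple of the projection onto $W$. It commutes with $P(x)$, as is the case for any two projections. So $P(x)$ preserves $W$. Also, $P(x)$ is non-zero on $W$, because $P(x)-P(x')$ is indefinite there. Thus some non-zero $Q$ in $W$ is diagonal in the frame $x$. Its eigenvalues are distinct, so $\pm n$ is an axis of $x$. The circle is therefore the circle of all frames that contain $\pm n$.

Since $\pm n$ are multiple roots, $A=(nn^\T-\frac13I_3)\circ Q$ for some $Q$. By (\ref{prod}),
\[
g(x):=\max_{y\in X}\langle A,y\rangle-\langle A,x\rangle=\sum_j(n^\T u_j)^2\,u_j^\T Bu_j
\]
for some symmetric $B\ne0$; constants are absorbed by adding a multiple of $I_3$ to $B$. As $g$ vanishes on the circle, $n^\T Bn=0$. For a unit vector $v\perp n$, rotate the frame $(n,v,n\times v)$ through $\vartheta$ about its third axis. This gives
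\[
g=\tfrac12\sin4\vartheta\;n^\T Bv+\tfrac12\sin^22\vartheta\;v^\T Bv .
\]
Since $g\ge0$, it follows that $Bn=0$ and $B\ge0$. Hence $B\ge\lambda vv^\T$ for some $\lambda>0$ and some unit vector $v\perp n$. On $F$ we then have $(n^\T u_j)(v^\T u_j)=0$ for all $j$. So $F\subset X_{Q'}$ with $Q'=nv^\T+vn^\T$. This completes the proof of Proposition \ref{means}.

\subsection{Tetrahedral faces}

The convex hulls of the sets $F(A)$ will be called \emph{faces}. They cover the boundary $\partial\M$. A face is \emph{tetrahedral} if $F(A)$ consists of four affinely independent points. The convex hull of the twins and its rotated copies are \emph{twin faces}. Proposition \ref{means} and Lemma \ref{real} give
\begin{equation}
\partial\M\setminus\M_3=\text{the union of the relative interiors of the tetrahedral faces}. \label{bdry}
\end{equation}
Each point of this set is the mean of exactly one weighted sample. In particular, $\partial\M\subset\M_4$ and $b_0\notin\M_3$.

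\begin{lemma}\label{three}
A tetrahedral face that is invariant under a rotation of order $3$ is a twin face.
\end{lemma}

\begin{proof}
The vertices are the zeros on $X$ of an affine function $g$ that is non-negative on $X$. By averaging, we can take $g$ to be invariant under the rotation. The rotation fixes a vertex, and its axis is a body diagonal of that frame. So we can assume that the axis is $n=3^{-1/2}(1,1,1)^\T$ and that the fixed vertex is $y_0$.

The invariant elements of $E$ have weights $0,\pm3$, so the invariant affine functions form a space of dimension 4. At $y_0$, both $g$ and its derivative under rotation about $n$ vanish. These two conditions are independent, and so they define a plane of functions. This plane contains the non-negative functions
\[
g_1(x)=\langle x,x_0\rangle+\tfrac{26}{45},\qquad g_2(x)=\sum_j(n^\T u_j)^4-\tfrac13 .
\]
We have $g_2=0<g_1$ at $x_0$, and $g_1=0<g_2$ at the three twins other than $y_0$. Hence $g=\alpha g_1+\beta g_2$ with $\alpha,\beta\ge0$. If $\beta>0$ then $g$ has one zero if $\alpha>0$ and a circle of zeros if $\alpha=0$. So $\beta=0$.
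\end{proof}

\section{Samples supported on orthorhombic orbits}

\subsection{Three special kinds of orbit}

We now consider weighted samples supported on an orbit $D_2x$. Let $\mathcal K(x)$ be the convex hull of this orbit. Call the $z_a$ \emph{collinear} if $\im(\bar z_1z_2)=0$.

\begin{lemma}\label{orbits}
\begin{enumerate}
\item[(i)] If the $z_a$ are collinear then $\mathcal K(x)\subset\M_3$.
\item[(ii)] If $\theta_1\theta_2\theta_3=0$ then $\mathcal K(x)\subset\M_3$.
\item[(iii)] If $\theta_1\theta_2\theta_3<0$, the $z_a$ are not collinear and $p$ is real, then $\mathcal K(x)\subset\partial\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) There is a non-zero real vector $q$ with $\sum q_a=0$ and $\sum q_az_a=0$. For $Q=\mathrm{diag}(q)$, the real numbers $d_j=u_j^\T Qu_j$ satisfy $\sum d_j=\sum\omega^jd_j=0$, and so they vanish. Thus $D_2x\subset X_Q$, and Lemma \ref{real} applies.

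(ii) We can assume that $\theta_3=0$. Choose an orthonormal basis of $\mathbb H^3$ in which lifts of the three half-turns in $D_2$ act as left multiplication by $\mathrm i,\mathrm j,\mathrm k$. The real, $\mathrm i$-, $\mathrm j$- and $\mathrm k$-parts of a matrix in $\mathcal H$ are then its isotypic components under $D_2$. The $\mathrm k$-part of $\Psi(b)$ is a linear function of $(b_{1112},b_{1222},b_{1233})$, and these three entries sum to zero.

Write $\Psi(x)=\psi\psi^*$. After right multiplication by a unit quaternion, $\psi$ has zero real part. So $\psi=\psi(1,1,1)$, where
\[
\psi(s)=\mathrm i\,s_1\psi_1+\mathrm j\,s_2\psi_2+\mathrm k\,s_3\psi_3,\qquad s\in\mathbb R^3,\quad\psi_a\in\mathbb R^3 .
\]
The orbit of $x$ corresponds to $s=(\pm1,\pm1,\pm1)$. The real part of $\psi(s)\psi(s)^*$ is $\sum s_a^2\psi_a\psi_a^\T$. Its $\mathrm k$-part is $s_1s_2(\psi_2\psi_1^\T-\psi_1\psi_2^\T)$, and the other two parts are similar. Since $\pi$ is equivariant and annihilates $\Psi(x)$, it annihilates each of the four parts of $\Psi(x)$. Hence
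\[
\pi\{\psi(s)\psi(s)^*\}=\sum_as_a^2\delta_a,\qquad\delta_a=\pi(\psi_a\psi_a^\T),\qquad\delta_1+\delta_2+\delta_3=0 .
\]

We claim that $\delta_1$ and $\delta_2$ are linearly dependent. This is clear if $\psi_1$ and $\psi_2$ are dependent, so suppose that they are not. Let $x_\vartheta$ be $x_0$ rotated through $\vartheta$ about the third coordinate axis. It is affine in $(\cos4\vartheta,\sin4\vartheta)$, and so $x_{\pi/8}+x_{-\pi/8}=x_0+x_{\pi/4}$. The frames $x_0$ and $x_{\pi/4}$ are fixed by $D_2$, so their images under $\Psi$ are real matrices $vv^\T$ and $v'v'^\T$. Thus $0\le\Psi(x_{\pi/8})\le vv^\T+v'v'^\T$. It follows that the $\mathrm k$-part of $\Psi(x_{\pi/8})$ has range in the plane spanned by $v$ and $v'$.

The frame $x_{\pi/8}$ has $T_{1233}=0$ and $T_{1112}=\frac14$. As $\theta_3=0$, the $\mathrm k$-part of $\Psi(x)$ is a multiple of that of $\Psi(x_{\pi/8})$. So $\psi_1$ and $\psi_2$ lie in this plane. The real symmetric matrices with range in the plane form a space of dimension 3. On this space $\pi$ has rank at most 1, because it annihilates $vv^\T$ and $v'v'^\T$. This proves the claim.

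Therefore $\sum s_a^2\delta_a=0$ is a single quadratic equation in $s$, and it holds on the orbit. The matrix $\psi(s)\psi(s)^*$ is linear in $ss^\T$. By Lemma \ref{conic}, for $b$ in $\mathcal K(x)$ the matrix $\Psi(b)$ is a sum of three matrices $\psi(s)\psi(s)^*$ in $\ker\pi$. By Lemma \ref{quat}, each of them is a non-negative multiple of an element of $\Psi(X)$. Taking traces gives $b\in\M_3$.

(iii) Suppose that the three numbers $\zeta_a^2$ lie in a closed half-plane bounded by a line through 0. After changes of sign, the $\zeta_a$ lie in a closed quadrant. Such changes do not affect $\prod_a\re(\zeta_b\bar\zeta_c)$, so (\ref{theta}) gives $\theta_1\theta_2\theta_3\ge0$, contrary to assumption. Hence the $\zeta_a^2$ are non-zero and satisfy a linear relation with positive coefficients.

By (\ref{zeta}), $\zeta_a^2=(p/m_a^2-1)\bar z_a$. Up to scale, the only real relation among the $\bar z_a$ is that their sum vanishes. So the three numbers $p/m_a^2-1$ are non-zero and have the same sign. Label the axes so that $m_1\ge m_2\ge m_3$. Since $p\le m_1^2$, that sign is negative.

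Suppose that $p>0$. Then $m_1m_2<m_3$ and $|\zeta_3|^2=m_3-m_1m_2$. The second equation in (\ref{zeta}) becomes $(1-m_3)^2=(m_1-m_2)^2$, so that $1-m_1=m_3-m_2$. Hence $m_1=1$ and $m_2=m_3$, which contradicts $m_1m_2<m_3$.

Since $p\neq0$, we conclude that $p<0$, and (\ref{ineq}) gives $\sum_am_a(x)=1$. For any frame $y$, the Cauchy--Schwarz inequality and (\ref{ineq}) give
\[
\sum_a\frac{m_a(y)^2}{m_a(x)}\ge\Big\{\sum_am_a(y)\Big\}^2\ge1 .
\]
The left side is a non-constant affine function of $y$, and it equals 1 on $D_2x$. So $\mathcal K(x)$ lies in a supporting hyperplane of $\M$.
\end{proof}

\subsection{A region covered by orbits}

Let $\Delta$ be the simplex of weights $(w_\gamma)_{\gamma\in D_2}$, with interior $\Delta^\circ$ and centre $\bar w$. Define
\[
\Phi:SO(3)\times X\times\Delta\to\M_4,\qquad\Phi(R,x,w)=R\sum_{\gamma\in D_2}w_\gamma\,\gamma x .
\]
Its domain has dimension 9. Let $\mathcal G$ be the open set obtained by removing $\M_3$ from the interior of $\M$. Since $b_0\notin\M_3$, the points $b_\epsilon=(1-\epsilon)b_0$ with small $\epsilon>0$ lie in one connected component $\mathcal G_0$ of $\mathcal G$.

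\begin{proposition}\label{cover}
$\mathcal G_0$ is contained in the image of $\Phi$, and so in $\M_4$.
\end{proposition}

\begin{proof}
The function $J=\im(\bar z_1z_2)\im(p)$ is well defined on $X$. An element $\sigma$ of $O$ permutes the coordinate axes. It multiplies $J$ by the sign of this permutation, and it preserves $\theta_1\theta_2\theta_3$. Put
\[
\mathcal D_\pm=\{x\in X:\theta_1\theta_2\theta_3<0,\ \pm J>0\},\qquad\mathcal N=SO(3)\times\mathcal D_+\times\Delta^\circ .
\]
Every boundary point of $\mathcal D_+$ falls under one of the cases of Lemma \ref{orbits}. On the boundary of $\Delta$ some weight vanishes. So $\Phi$ maps the boundary of $\mathcal N$ into $\M_3\cup\partial\M$. The Brouwer degree of $\Phi$ on $\mathcal N$ is therefore defined and constant over $\mathcal G_0$. It is enough to show that it is non-zero at $b_\epsilon$.

\emph{Preimages of $b_0$.} If $\Phi(R,x,w)=b_0$ then $RD_2x$ is the set of twins and $w=\bar w$. So $RD_2R^{-1}$ fixes $b_0$, and it is a subgroup of $O$ that is transitive on the twins. The group $O$ permutes the twins as it permutes the body diagonals, and its only transitive Klein four-group is $D_2$. Hence $R$ lies in the normalizer $O$ of $D_2$, and $x$ is a twin. This gives $24\times4=96$ preimages. For small $\epsilon$, every preimage of $b_\epsilon$ is near one of them.

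\emph{Preimages of $b_\epsilon$ near $(I_3,y_0,\bar w)$.} Write $E=E'\oplus E''$, where $E'$ is the space of $D_2$-invariants and $E''$ is its orthogonal complement. The space $E'$ has dimension 3, with coordinates $b_{aaaa}$. Let $\Phi'$ and $\Phi''$ be the components of $\Phi$.

At $(I_3,y_0,\bar w)$, the derivative of $\Phi$ with respect to $R$ has image $\mathfrak{so}(3)b_0$. The image of the derivative with respect to $w$ is spanned by the differences of twins. Both images have dimension 3 and lie in $E''$. They are orthogonal, because every twin $y$ is a critical point of $\langle b_0,\cdot\rangle$ on $X$, so that $\langle Lb_0,y\rangle=-\langle b_0,Ly\rangle=0$ for $L$ in $\mathfrak{so}(3)$. Thus the derivative of $\Phi''$ with respect to $(R,w)$ is invertible.

Now $\Phi''(I_3,x,\bar w)=0$ for all $x$. By the implicit function theorem, the nearby preimages of $b_\epsilon$ have $R=I_3$ and $w=\bar w$. At such points the Jacobian matrix of $\Phi$ is block triangular. It remains to study $x\mapsto\Phi'(I_3,x,\bar w)$. By (\ref{theta}), this is equivalent to $x\mapsto(m_1,m_2,m_3)$.

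Near $y_0$, choose $Z$ to depend smoothly on $x$. The $\zeta_a$ are non-zero, so by (\ref{zeta}) they are smooth functions of the $z_a$. Hence $x\mapsto(z_1,z_2,z_3)$ is an immersion into the 4-dimensional space $\sum z_a=0$. On this space $m_1,m_2,m_3$ and $\phi=\arg(-p)$ are local coordinates. By (\ref{key}), the image lies in the smooth hypersurface
\[
1-\cos\phi=\Xi(m):=\frac{(m_1+m_2+m_3-1)\prod_a(1+m_b+m_c-m_a)}{8m_1m_2m_3}.
\]
At $m=(\frac13,\frac13,\frac13)$, the derivative of $\Xi$ in the direction $(1,1,1)$ is positive. So $(m_1-m_3,m_2-m_3,\phi)$ are local coordinates on $X$, and $(m_1-m_3,m_2-m_3,\Xi)$ are local coordinates for $m$. In these coordinates $x\mapsto m$ is the fold
\[
(s_1,s_2,\phi)\mapsto(s_1,s_2,1-\cos\phi).
\]
The point $b_\epsilon$ corresponds to $m_1=m_2=m_3>\frac13$. It therefore has two nearby preimages. They are regular, and they have opposite values of $\phi$ and Jacobians of opposite sign. Since $\theta_1\theta_2\theta_3<0$ and $\im(\bar z_1z_2)\ne0$ at $y_0$, one of them has $x\in\mathcal D_+$ and the other has $x\in\mathcal D_-$.

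\emph{Signs.} The map $\Phi$ is invariant under
\[
(R,x,w_\gamma)\mapsto(R,\gamma'x,w_{\gamma\gamma'}),\qquad(R,x,w_\gamma)\mapsto(R\sigma^{-1},\sigma x,w_{\sigma^{-1}\gamma\sigma}),
\]
for $\gamma'$ in $D_2$ and $\sigma$ in $O$. These transformations generate a group that is transitive on the 96 preimages of $b_0$. They preserve the orientations of $SO(3)$ and $X$. Those of the first kind, and those for which $\sigma$ is an even permutation of the axes, also preserve the orientation of $\Delta$ and each of $\mathcal D_\pm$. Those for which $\sigma$ is odd reverse the orientation of $\Delta$ and interchange $\mathcal D_+$ and $\mathcal D_-$. Hence $b_\epsilon$ has 96 preimages in $\mathcal N$, all of the same sign. The degree is $\pm96$.
\end{proof}

\section{Reduction to four orientations}

We now prove Proposition \ref{main}(i). We use the following case of the theorem of Dold (1983): if a group of order 3 acts freely on $S^3$ and freely and simplicially on a finite complex of dimension at most 2, then there is no continuous equivariant map from $S^3$ to the complex. For the facts used about dimension and triangulation of semi-algebraic sets, see Bochnak et al.\ (1998).

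Suppose that $b\in\M\setminus\M_4$. By (\ref{bdry}), $b$ is an interior point. For $x$ in $X$, let $\beta(x)$ be the point at which the ray from $x$ through $b$ leaves $\M$. Then $\beta$ is continuous. Since $b$ is a mixture of $x$ and any point of the segment $[b,\beta(x)]$,
\begin{equation}
[b,\beta(x)]\cap\M_3=\emptyset\qquad(x\in X). \label{seg}
\end{equation}
So $\beta(x)$ lies in the relative interior of a tetrahedral face. Let $Y(x)$ be the set of its four vertices. These depend continuously on $x$, by compactness and the uniqueness of the sample that represents $\beta(x)$. Also $x\notin Y(x)$, because $b$ is not in the face.

\subsection{Some ray meets a twin face}

Let $\mathcal S\subset E$ be the set of centroids of those tetrahedral faces that have $x_0$ as a vertex. It is bounded, semi-algebraic and invariant under $O$. Let $\mathcal Y$ be the set of ordered triples of the other vertices of such faces. Rotating a face and choosing positive weights defines a semi-algebraic map
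\[
SO(3)\times\mathcal Y\times\Delta^\circ\to\partial\M .
\]
Its fibres are finite, because a point of the image determines its face and its weights. As $\partial\M$ has dimension 8, we obtain $\dim\mathcal S\le\dim\mathcal Y\le2$.

The map $s\mapsto sx_0$ is a covering of $X$ by $S^3$, and its deck group is $O^*$, acting on the right. Since $S^3$ is simply connected, there are continuous maps $\eta_1,\dots,\eta_4:S^3\to S^3$ such that
\[
Y(sx_0)=\{\eta_1(s)x_0,\dots,\eta_4(s)x_0\}.
\]
Let $\sigma$ in $O^*$ have order 3. Replacing $s$ by $s\sigma$ permutes the four maps $s\mapsto\eta_i(s)x_0$, and so it fixes one of them, say the first. Thus
\[
\eta_1(s\sigma)=\eta_1(s)\sigma'
\]
for a fixed $\sigma'$ in $O^*$ with $\sigma'^3=1$. Since $sx_0\notin Y(sx_0)$, we have $\eta_1(s)\ne-s$ for all $s$. So $\eta_1$ is homotopic to the identity and has degree 1. If $\sigma'=1$ then $\eta_1$ factors through a three-fold covering, and its degree is divisible by 3. Hence $\sigma'$ has order 3.

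Let $\mu(s)$ be the centroid of $\eta_1(s)^{-1}Y(sx_0)$. Then $\mu:S^3\to\mathcal S$ is continuous, and $\mu(s\sigma)=\sigma'^{-1}\mu(s)$. Suppose that $\sigma'$ fixes no point of the image. Then, for some $\delta>0$, the image lies in
\[
\{v\in\overline{\mathcal S}:\|\sigma'v-v\|\ge\delta\}.
\]
This is a compact semi-algebraic set of dimension at most 2 on which $\sigma'$ acts freely. Lifting a triangulation of its quotient makes the action simplicial. This contradicts Dold's theorem.

So $\sigma'$ fixes some $\mu(s)$. A face is determined by its centroid, so the corresponding face is invariant under a rotation of order 3. By Lemma \ref{three}, $\beta(x)$ lies in the relative interior of a twin face for some $x$.

\subsection{Completion of the proof}

Let $Rb_0$ be the centroid of this twin face. Join $b$ to $\beta(x)$ and $\beta(x)$ to $Rb_0$ by line segments. By (\ref{seg}) and (\ref{bdry}), this path avoids the closed set $\M_3$. For small $\epsilon>0$, the path multiplied by $1-\epsilon$ lies in $\mathcal G$, and so does the segment from $b$ to $(1-\epsilon)b$. Since $SO(3)$ is connected and preserves $\mathcal G$, the point $Rb_\epsilon$ lies in $\mathcal G_0$. Hence $b\in\mathcal G_0$. Proposition \ref{cover} now gives $b\in\M_4$, a contradiction. This proves Proposition \ref{main}(i).

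\section{Example}

The parametric models of Arnold et al.\ (2018, \S5.1) have densities that are functions of $\langle\mathbf t([U]),\mathbf t([M])\rangle$. For these models an equivalent sample can be written down explicitly. By equivariance, we can take $M=I_3$. The mean of $\mathbf t$ is then $O$-invariant, so it equals $\lambda x_0$ for some $\lambda$. By Lemma \ref{twins}, $-13/27\le\lambda\le1$.

Let $R_\vartheta$ be the rotation through $\vartheta$ about $(1,1,1)^\T$. The three entries $T_{aaaa}$ of the frame $R_\vartheta x_0$ are equal. So the equally weighted sample $\{\gamma R_\vartheta x_0:\gamma\in D_2\}$ has mean $\lambda(\vartheta)x_0$, where $\lambda(\vartheta)=\frac56\langle R_\vartheta x_0,x_0\rangle$. This is an even trigonometric polynomial of degree at most 4 with period $2\pi/3$. Its values at $0$ and $\pi/3$ are $1$ and $-13/27$. Hence
\[
\lambda(\vartheta)=\frac{7+20\cos3\vartheta}{27},
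\]
which takes every admissible value.

At $\vartheta=\pi/3$ the sample consists of the four twins. It has four sample means, and no other weighted sample is equivalent to it. At $\cos3\vartheta=-7/20$, that is, at $\vartheta\approx36.8^\circ$, the sample is equivalent to the uniform distribution. This recovers the existence of the isotropic four-crystal aggregates found by Bertram et al.\ (2000).

\section*{References}

{\small\parindent0pt\parskip3pt

Arnold, R., Jupp, P.E. \& Schaeben, H. (2018). Statistics of ambiguous rotations. \emph{J. Multivariate Anal.} 165, 73--85. Sections and tables are cited from arXiv:1701.01579.

Bertram, A., B\"ohlke, T., Gaffke, N., Heiligers, B. \& Offinger, R. (2000). On the generation of discrete isotropic orientation distributions for linear elastic cubic crystals. \emph{J. Elasticity} 58, 233--248.

Bochnak, J., Coste, M. \& Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

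B\"ohlke, T. \& Bertram, A. (2003). Crystallographic texture induced anisotropy in copper: an approach based on a tensorial Fourier expansion of the CODF. \emph{J. Physique IV} 105, 167--174.

Boogaart, K.G. van den (2002). \emph{Statistics for Individual Crystallographic Orientation Measurements}. Shaker.

Chemin, A., Henrotte, F., Remacle, J.-F. \& Van Schaftingen, J. (2018). Representing three-dimensional cross fields using fourth order tensors. \emph{27th International Meshing Roundtable}.

Dold, A. (1983). Simple proofs of some Borsuk--Ulam results. \emph{Contemp. Math.} 19, 65--69.

Fenchel, W. (1929). \"Uber Kr\"ummung und Windung geschlossener Raumkurven. \emph{Math. Ann.} 101, 238--252.

Griffiths, P. \& Harris, J. (1978). \emph{Principles of Algebraic Geometry}. Wiley.

Hielscher, R. \& W\"unsche, E. (2026). Efficient simulation of texture evolution using optimal sampling. arXiv:2612.06075.

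Khovanskii, A.G. (1979). Index of a polynomial vector field. \emph{Funct. Anal. Appl.} 13, 38--45.

Kuhn, J., Schneider, M., Sonnweber-Ribic, P. \& B\"ohlke, T. (2022). Generating polycrystalline microstructures with prescribed tensorial texture coefficients. \emph{Comput. Mech.} 70, 639--659.

Lea, K.R., Leask, M.J.M. \& Wolf, W.P. (1962). The raising of angular momentum degeneracy of $f$-electron terms by cubic crystal fields. \emph{J. Phys. Chem. Solids} 23, 1381--1405.

Lobos, M. \& B\"ohlke, T. (2014). Bounds and an isotropically self-consistent singular approximation of the linear elastic properties of cubic crystal aggregates for application in materials design. \emph{Proc. Appl. Math. Mech.} 14, 533--534.

Longinetti, M., Sgheri, L. \& Sottile, F. (2010). Convex hulls of orbits and orientations of a moving protein domain. \emph{Discrete Comput. Geom.} 43, 54--77.

Man, C.-S. \& Noble, L. (2000). Designing textured polycrystals with specific isotropic material tensors: the ODF method. \emph{Rend. Sem. Mat. Univ. Pol. Torino} 58(2).

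Palmer, D., Bommes, D. \& Solomon, J. (2020). Algebraic representations for volumetric frame fields. \emph{ACM Trans. Graph.} 39(2), Article 16.

Petrovsky, I. (1938). On the topology of real plane algebraic curves. \emph{Ann. Math.} 39, 189--209.

Sanyal, R., Sottile, F. \& Sturmfels, B. (2011). Orbitopes. \emph{Mathematika} 57, 275--314.

Sturm, J.F. \& Zhang, S. (2003). On cones of nonnegative quadratic functions. \emph{Math. Oper. Res.} 28, 246--267.

}

\end{document}
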